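# Memory, Computation, and Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite class that is learnable from polynomially many statistical queries of inverse-polynomial tolerance can be learned from a stream with little more memory than it takes to name a concept. Can this reduction preserve polynomial running time? We show that it cannot if one-way functions exist, answering a question of Steinhardt, Valiant and Wager. Under this assumption, for every constant $c$ we construct a class with $\mathcal O(n)$-bit examples and $\mathcal O(n)$-bit concepts. Statistical queries learn it properly, to error $n^{-c}$, in polynomial time, yet no polynomial-time streaming learner with $n^c$ bits of memory achieves expected error below $1/2-n^{-c}$. Conversely, if not even infinitely-often one-way functions exist, then there is an efficient reduction for efficiently samplable classes, on average over the target. The core of the proof is an unconditional lower bound: a one-bit question can be easy for statistical queries and still require memory nearly linear in the number of queries, unless the stream is exponentially long in the length of an example.

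## 1 Introduction

Training a predictor often takes far more storage than keeping the finished predictor. There are two possible explanations. The extra storage may be needed for lack of information, because the examples seen so far admit no short and useful summary. Or it may be needed for lack of time, because such a summary exists but is too hard to compute.

The first explanation is now well understood. It applies to parities, for instance [Raz, 2016]. It does not apply to finite classes that are learnable from statistical queries (SQ). Steinhardt, Valiant and Wager [2016] showed that such a class $\mathcal F$ can be learned from polynomially many examples with about $\log|\mathcal F|$ bits of memory, however much storage the SQ algorithm itself uses.

Their reduction inspects the whole class at every step, and they asked for a computationally efficient version. A positive answer would remove the storage overhead from a large part of algorithmic learning theory. In this paper we show that the answer is negative under the weakest standard cryptographic assumption, and that some assumption of this kind is needed.

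### 1.1 Our Contributions

We consider learners that are limited in both time and memory. Memory is charged only between examples, so each update may use any polynomial amount of temporary space. Our main result is the following.

**Theorem.** *Suppose that one-way functions exist, and fix an integer $c\ge1$. There is a class of at most $2^{2n}$ efficiently computable Boolean functions on $\{0,1\}^{2n}$ such that, under the uniform distribution:*

- *a polynomial-time SQ algorithm learns it properly to error $n^{-c}$, with $\mathcal O(n^{c+1})$ queries of inverse-polynomial tolerance;*
- *an inefficient algorithm learns it from $\mathrm{poly}(n)$ examples with $\mathcal O(n\log n)$ bits of memory;*
- *every polynomial-time one-pass learner with $n^c$ bits of memory has expected error at least $1/2-n^{-c}$ on a random target.*

So no efficient reduction can guarantee memory bounded by a fixed polynomial in $\log|\mathcal F|$ and the length of an example. Nor can it guarantee memory $q^{1-\varepsilon}\,\mathrm{poly}(n)$ for algorithms with $q$ queries. In this sense the obvious simulation, which records every answer, is essentially the best efficient one.

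It matters that the SQ algorithm is proper. Without this requirement there is a simple separation: a pseudorandom function on a domain of polynomial size can be learned by tabulating it, and the table cannot be compressed efficiently. There the obstacle is the size of the output. In our theorem the output has $2n$ bits, and the extra memory is needed only while learning.

Our second result shows that the cryptographic assumption is close to necessary.

**Theorem.** *Suppose that infinitely-often one-way functions do not exist. Consider an efficiently samplable class indexed by $n$-bit strings, with a polynomial-time SQ algorithm of inverse-polynomial tolerance. Then a polynomial-time one-pass learner with a read-only random tape and $n+\mathcal O(\log n)$ bits of memory does as well on a uniformly random target, up to an inverse-polynomial failure probability.*

#### Unconditional lower bounds

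The first theorem rests on a lower bound that holds regardless of running time.

**Theorem.** *Let $n$ be large, and let $N\le 2^{n/20}$ be a positive multiple of $200(n+1)$. There is a noiseless decision problem on $\mathcal O(n)$-bit examples that is solved in time $\mathrm{poly}(N)$ by $\mathcal O(nN)$ statistical queries of tolerance $\Omega(1/nN)$. Any algorithm that solves it with $r$ passes over at most $2^{\lfloor n/20\rfloor}$ examples needs $\Omega(N/r)$ bits of memory.*

For one pass this is tight up to a constant factor. The memory bound can be vastly larger than an example. When $n$ is about $\log^2N$, an algorithm with $o(N)$ bits needs $N^{\Omega(\log N)}$ examples.

#### Limitations and open problems

Our classes are built for the purpose of the separation. In particular, we do not settle the narrower question of Steinhardt et al. about sparse regression. The proper learner reaches error $n^{-c}$ but does not identify the target's whole index. Its tolerance shrinks as $c$ grows, and we do not know what happens at constant tolerance. We also do not know whether the converse holds for worst-case targets.

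Finally, our lower bounds weaken as the number of passes grows. If $\mathsf L=\mathsf P$, our decision problem can be solved with $\mathrm{poly}(N)$ passes and $\mathcal O(\log N)$ bits. An unconditional extension to unrestricted read-only access would therefore separate these complexity classes.

### 1.2 Related Work

Statistical queries were introduced by Kearns [1998]. Besides the reduction of Steinhardt et al. [2016], there is one due to Feldman [2017], which on $n$-bit examples simulates $q$ queries of tolerance $\tau$ with $\mathcal O(n\log q/\tau^2)$ bits. Neither is known to be efficient. Feldman's bound shows that our unconditional theorem requires small tolerance. Gonen, Lovett and Moshkovitz [2020] study the relation between the two models without time constraints.

Raz [2016] proved the first exponential sample lower bound for learning with limited memory. His theorem has been extended to broad families of problems [Garg, Raz and Tal, 2018; Beame, Oveis Gharan and Yang, 2018], to noisy labels [Garg et al., 2021], to several passes [Lyu et al., 2023], and recently to quantum memory [Hamoudi et al., 2026]. The problems in these works are hard for statistical queries, whereas ours must be easy. Marsden et al. [2022] and Blanchard [2024] prove memory lower bounds for convex problems. These hold in oracle models and are at most quadratic in the dimension.

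Cryptography is known to separate efficient from unrestricted *sample* complexity [Decatur, Goldreich and Ron, 1999; Servedio, 2000]. Dinur et al. [2023] use it to prove space lower bounds for efficient private and adaptive data analysis.

Several ingredients of our proofs come from earlier work. Stacking layers so that recomputation costs multiply is familiar from pebbling [Lengauer and Tarjan, 1982] and from its uses with random oracles [Dwork, Naor and Wee, 2005]. Approximation by nonnegative combinations of short conjunctions follows Göös et al. [2016]. Our greedy decomposition is the standard passage to spread families [e.g., Alweiss et al., 2021], and Raz uses a similar one for subspaces. The converse combines randomized rounding of query answers [Impagliazzo et al., 2022] with the use of inverters for average-case learning [Impagliazzo and Levin, 1990; Blum et al., 1993]. The step that we have not seen elsewhere is the doubling argument of Section 2, which gives up one layer each time the stream doubles in length.

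### 1.3 Preliminaries

A *statistical query* of tolerance $\tau$ is a function $\psi$ from labeled examples to $[-1,1]$. It may be answered by any number within $\tau$ of the mean of $\psi$. A polynomial-time SQ algorithm presents its queries as circuits. It is *proper* if it outputs the index of a member of the class. It *$(\varepsilon,\delta)$-learns* the class if, for every target and every valid way of answering, its output has error at most $\varepsilon$ with probability at least $1-\delta$.

A *streaming algorithm* with $b$ bits and $r$ passes reads the same sequence of independent examples $r$ times in order, keeping a state in $\{0,1\}^b$. An update may depend on the state, the current example, its position, the pass number, and a read-only random tape. The algorithm is *polynomial-time* if the stream, the tape and the number of passes are polynomially bounded, and both the updates and the final hypothesis can be evaluated in polynomial time. Logarithms are base 2.

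We use the following known results.

- **SQ simulation** [Steinhardt et al., 2016, Theorem 7]. Suppose $\mathcal F$ is $(\varepsilon,0)$-learnable with $q$ queries of tolerance $\tau$. Then it is $(\varepsilon,1/3)$-learnable in one pass from $\mathrm{poly}(q,1/\tau,\log|\mathcal F|)$ examples with $\mathcal O(\log|\mathcal F|\cdot\log(q/\tau))$ bits.
- **Pseudorandom functions** [Håstad et al., 1999; Goldreich, Goldwasser and Micali, 1986]. If one-way functions exist, there is a polynomial-time family $g_s:\{0,1\}^{2n}\to\{0,1\}$, $s\in\{0,1\}^n$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.
- **Inverters** [Yao, 1982]. Suppose infinitely-often one-way functions do not exist. Then for every polynomial-time function and every $c$, some randomized polynomial-time algorithm finds a preimage of its value on a uniform $n$-bit input with probability at least $1-n^{-c}$, for all large $n$.
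- **Hypercontractivity** [Bonami, 1970]. If $F$ is a polynomial of degree at most $d$ in independent uniform signs and $\lambda\ge2$, then $\mathbb E|F|^\lambda\le\big((\lambda-1)^d\,\mathbb EF^2\big)^{\lambda/2}$.

## 2 Layered Keys

In this section we study a problem with a sequence of secret keys. Each example reveals one bit of one key, masked by a function of the previous key.

Fix a large $n$ and an integer $k\ge1$, and put
$$L=200k,\qquad N=(n+1)L,\qquad D=\lfloor n/20\rfloor+2 .$$
We assume throughout that $N\le2^{n/20}$.

Identify the field $\mathbb F$ of size $2^{n+1}$ linearly with the strings of $n+1$ bits. View each *point* $a\in\{0,1\}^n$ as the element $0a$, and let $e_1,\dots,e_L$ be the first $L$ elements that begin with $1$. A *key* is a polynomial $K$ over $\mathbb F$ of degree less than $L$. Its *table* consists of the $N$ bits of $K(e_1),\dots,K(e_L)$, so keys and tables are in bijection. Write $\mathrm{mask}(K,a)$ for the last bit of $K(a)$, and let $j(a)=1+(a\bmod N)$, reading $a$ as an integer.

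An instance is a tuple of keys $P=(P_1,\dots,P_D)$, and we set $P_0=0$. An example consists of a uniform *input* $(\ell,a)\in[D]\times\{0,1\}^n$ and its label
$$f_P(\ell,a)=\mathrm{mask}(P_{\ell-1},a)\oplus\mathrm{table}(P_\ell)_{j(a)} .\tag{1}$$
We call $\ell$ the *layer* of the example. The goal is to learn something about the last key $P_D$. A learner that can hold an entire key simply decodes the layers in order.

**Proposition 1.** *All of $P$ can be recovered in time $\mathrm{poly}(N)$ from $DN$ statistical queries of tolerance $1/(4DN)$. It can also be decoded key by key, with probability $9/10$, in one pass over $\mathcal O(D^2N\log N)$ examples with $\mathcal O(N)$ bits.*

With a constant factor less memory, not even one bit of $P_D$ can be learned.

**Theorem 2.** *Let $n$ be sufficiently large, and let $P_1,\dots,P_{D-1}$ be independent and uniform. Consider an algorithm that makes $r$ passes over at most $2^{\lfloor n/20\rfloor}$ examples with $b$ bits, where $rb\le N/2000$. Its acceptance probabilities under any two values of $P_D$ differ by at most $2^{-n/20}$.*

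The difficulty is that the keys never become unavailable. A small learner can store an example, read the previous table one bit at a time, and remove the mask afterwards. So we cannot argue that it learns nothing about a layer. We must show that the cost of such recomputation multiplies from layer to layer, for every way of using the memory.

#### Proof Sketch for Theorem 2

Cut the stream into windows, and consider the probability that a window takes the memory from state $u$ to state $v$, as a function of $P$. We show that for windows of length $2^{i-1}$ this function is nearly a nonnegative combination of conjunctions. Each conjunction prescribes the labels of at most $k$ inputs from layers $i,\dots,D$. The coefficients may depend arbitrarily on $P_1,\dots,P_{i-1}$.

Joining two windows gives conjunctions on $2k$ inputs, and we need to return to $k$. We treat layer $i$ and the higher layers differently.

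Given $P_{i-1}$, a condition from layer $i$ only prescribes one bit of a table. It therefore has a description of about $\log N$ bits, which is much less than $n$. We can afford to group the conjunctions by these conditions and move them into the coefficients. This is where we give up a layer.

In the higher layers, any particular input is exponentially unlikely to have occurred. There are too few states and groups to single out more than $k$ such inputs. So each group splits into pieces whose conjunctions share a core of at most $k$ conditions and are otherwise spread out. The masks are $L$-wise independent, and this makes the spread part average out. The exceptional keys have probability $2^{-\Omega(kn)}$, small enough for a union bound over all pairs of states.

After $D-2$ doublings, one window covers the stream. Each remaining conjunction involves at most $k$ values of $P_{D-1}$, which is too few to remove any mask from the last layer. The details are in Appendix A.

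## 3 Polynomial-Time Streaming

Theorem 2 is consistent with the SQ simulation, since an instance takes $DN$ bits to describe. We now generate the keys from a short seed. An unrestricted learner can exploit the short description, but a polynomial-time learner cannot tell that it exists.

Fix an integer $c\ge1$ and take $k=10n^{c-1}$, so that $N=\Theta(n^c)$ and $N\ge2000n^c$. A concept is indexed by two seeds $s_0,s_1\in\{0,1\}^n$. For $\ell<D$, bit $j$ of the table of $P_\ell$ is $g_{s_0}(\ell,j)$, where the pair is encoded in $2n$ bits. The table of $P_D$ is $s_1$ followed by zeros.

Let $\mathcal X_0\subseteq\{0,1\}^{2n}$ consist of the strings whose first $\lceil c\log n\rceil$ bits are zero and whose next $\lceil\log D\rceil$ bits encode a layer $\ell(x)\in[D]$. Its density lies between $n^{-c}/4$ and $n^{-c}$. Writing $a(x)$ for the last $n$ bits of $x$, the concept is
$$h_{s_0,s_1}(x)=\begin{cases}f_P(\ell(x),a(x))&x\in\mathcal X_0,\\ g_{s_1}(x)&x\notin\mathcal X_0.\end{cases}\tag{2}$$
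The seed $s_1$ suffices to predict almost every label, and it can be obtained by working through the layers.

**Theorem 3.** *Suppose that one-way functions exist. For every integer $c\ge1$ and all large $n$, the class (2) has the following properties under the uniform distribution.*

1. *A deterministic polynomial-time SQ algorithm learns it properly to error $n^{-c}$, with $\mathcal O(n^{c+1})$ queries of tolerance $\Omega(n^{-2c-1})$.*
2. *With no limit on time, it is $(n^{-c},1/3)$-learnable in one pass from $\mathrm{poly}(n)$ examples with $\mathcal O(n\log n)$ bits.*
3. *Fix any polynomial-time streaming learner, proper or not, with $r$ passes and $b$ bits, where $rb\le n^c$. For uniform $s_0,s_1$ and all sufficiently large $n$, its expected error is at least $1/2-n^{-c}$.*

Statistical queries can be simulated efficiently with one bit of communication per example [Steinhardt et al., 2016, Proposition 6]. So Theorem 3 also shows that, for polynomial-time learners, small communication does not imply small memory.

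A stronger assumption makes the gap superpolynomial.

**Corollary 4.** *Suppose that, for some $\beta\in(0,1)$, algorithms running in time $2^{n^\beta}$ distinguish $g_s$ from a random function with advantage at most $2^{-n^\beta}$. Take $N=\Theta(2^{n^{\beta/2}})$, and define $\mathcal X_0$ with $c=1$. Then examples and concepts have $\mathrm{polylog}(N)$ bits, and the class is properly SQ-learnable to error $1/n$ in time $\mathrm{poly}(N)$. It is learnable from $\mathrm{poly}(N)$ examples with $\mathrm{polylog}(N)$ bits. However, every one-pass learner with running time $\mathrm{poly}(N)$ and expected error at most $1/3$ needs $\Omega(N)$ bits.*

## 4 An Efficient Reduction Without One-Way Functions

Call a class $\{p_\kappa:\kappa\in\{0,1\}^n\}$ of distributions on labeled examples *efficiently samplable* if a polynomial-time algorithm draws from $p_\kappa$ given $\kappa$. The classes in Theorem 3 are of this kind.

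**Theorem 5.** *Suppose that infinitely-often one-way functions do not exist. Let an efficiently samplable class be $(\varepsilon,\delta)$-learnable by a polynomial-time SQ algorithm with inverse-polynomial tolerance. Then for every $c$ there is a polynomial-time one-pass learner with $n+\mathcal O(\log n)$ bits that, for uniform $\kappa$ and all large $n$, achieves error $\varepsilon$ with probability at least $1-\delta-n^{-c}$.*

The idea is to store, in place of the answers received so far, any concept that would have produced the same answers. The learner regenerates the answers from this concept whenever it needs them. After each new answer, it calls an inverter to find a new concept. Randomized rounding ensures that real and simulated examples lead to the same answers.

#### Discussion

Theorems 3 and 5 leave only the usual gap between security for all large input lengths and security for infinitely many. Up to this gap, an efficient average-case reduction from statistical queries to small memory exists, for efficiently samplable classes, exactly when one-way functions do not.

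## A Proofs for Section 2

### A.1 Proof of Proposition 1

Suppose that $P_{\ell-1}$ is known. For each $j\in[N]$, ask the query
$$\psi(\ell',a,y)=\mathbb I[\ell'=\ell,\ j(a)=j]\,(-1)^{y+\mathrm{mask}(P_{\ell-1},a)} .$$
Its mean has magnitude at least $1/(2DN)$, and its sign gives bit $j$ of the table of $P_\ell$. Interpolation then gives $P_\ell$.

The streaming algorithm stores $P_{\ell-1}$ and fills in the table of $P_\ell$ as examples from layer $\ell$ arrive. After $\lceil2DN\ln(10DN)\rceil$ examples, the table is complete except with probability $1/(10D)$. The algorithm then discards $P_{\ell-1}$ and moves to the next layer. □

### A.2 Setup for Theorem 2

All inequalities below hold for $n$ larger than an absolute constant. Put
$$m=2^{D-2},\qquad \pi=m2^{-n}\le2^{-0.95n},\qquad\sigma=2^{-n/2},\qquad\theta=2^{-n/8},\qquad\zeta=2^{-kn/5-n/4}.$$
We may assume that the stream has exactly $m$ examples. By fixing the tape, we may also assume that the algorithm is deterministic.

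**Distinct points.** Choose a uniformly random partition of $\{0,1\}^n$ into $m$ numbered cells of equal size, and draw the point of the $t$-th example uniformly from cell $t$. The result is a uniform sequence of distinct points, which is within total variation distance $m^22^{-n}\le2^{-0.9n}$ of an independent sequence. From now on we fix the partition. The examples are then independent, different positions have disjoint sets of possible inputs, and each input has probability at most $\pi$.

**Passes.** Run all $r$ passes side by side from arbitrary initial states. This is a one-pass process whose states have $B=rb\le kn/8$ bits. Let $\mathcal R$ be the set of pairs $(u,v)$ of such states in which the first pass starts in the true initial state, each later pass starts where the previous one ended, and the last pass accepts. The algorithm accepts a stream if and only if the stream takes $u$ to $v$ for some $(u,v)\in\mathcal R$, and in that case the pair is unique.

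**Windows.** For $1\le i\le D-1$, cut the stream into consecutive *windows of level $i$*, each of length $T=2^{i-1}$. For a given window, let $M^P(u,v)$ be the probability that its examples, labeled by $f_P$, take $u$ to $v$. The matrix $M^P$ is stochastic, and the matrices of adjacent windows multiply. The only window of level $D-1$ is the whole stream. In terms of its matrix, the acceptance probability is
$$\alpha(P)=\sum_{(u,v)\in\mathcal R}M^P(u,v).\tag{3}$$

**Lists.** A *list* $H$ is a set of labeled examples with distinct inputs, and $\mathrm{dom}\,H$ is its set of inputs. Define
$$\chi_H(P)=\prod_{(z,y)\in H}\big(1+(-1)^{y+f_P(z)}\big).\tag{4}$$
This equals $2^{|H|}$ if $f_P$ agrees with $H$, and $0$ otherwise.

### A.3 Spread lists average out

In the next two lemmas, fix $1\le i\le D-1$ and the keys $P_1,\dots,P_{i-1}$ and $P_D$. The keys $P_i,\dots,P_{D-1}$ are independent and uniform.

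**Lemma 6.** *Let $S$ be a set of at most $L$ inputs, at least one of which lies in a layer above $i$. Then $\bigoplus_{z\in S}f_P(z)$ is a uniform bit. In particular, the labels in layers above $i$ are uniform and $L$-wise independent.*

*Proof.* Take $(\ell,a)\in S$ with $\ell>i$, and condition on all keys except the uniform key $P_{\ell-1}$. Each label involves at most one value of $P_{\ell-1}$, and any $L$ values of this polynomial at distinct arguments are independent and uniform. Since $a$ is none of the $e_j$, the value $P_{\ell-1}(a)$ enters the sum exactly once, through its last bit. □

**Lemma 7.** *Let $R$ be a random list, independent of $P$, with at most $2k$ examples, all in layers above $i$. Suppose that $\mathbb P[H\subseteq R]\le\sigma^{|H|}$ for every list $H$. Then*
$$\mathbb P_P\big[\,|\mathbb E_R\,\chi_R(P)-1|>\theta\,\big]\le2k\cdot2^{-5kn}.$$

*Proof.* Expanding (4) gives $\mathbb E_R\chi_R(P)=1+\sum_{d=1}^{2k}F_d$, where
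$$F_d=\sum_{|S|=d}c_S\prod_{z\in S}(-1)^{f_P(z)},\qquad |c_S|\le\mathbb P[S\subseteq\mathrm{dom}\,R].$$
A set of $d$ inputs has $2^d$ labelings, so $|c_S|\le(2\sigma)^d$. Also $\sum_{|S|=d}|c_S|\le(2k)^d$. Hence $\sum_{|S|=d}c_S^2\le(4k\sigma)^d$.

Let $\lambda=2\lfloor L/(2d)\rfloor$. This is even, and $L/2\le d\lambda\le L$. By Lemma 6, $\mathbb EF_d^\lambda$ has the same value as it would for fully independent signs. Since $4kL\le N^2\le2^{n/10}$, hypercontractivity gives
$$\mathbb EF_d^\lambda\le(4kL\sigma)^{d\lambda/2}\le2^{-d\lambda n/5}.$$
By Markov's inequality,
$$\mathbb P\big[|F_d|>2^{-3dn/20}\big]\le2^{-d\lambda n/20}\le2^{-Ln/40}=2^{-5kn}.$$
Take a union bound over $d$, and note that $\sum_{d\ge1}2^{-3dn/20}\le\theta$. □

### A.4 Doubling a window

A *surrogate* for a window of level $i$ is a collection of weights $Q(u,v,H)\in[0,2]$. The weights may depend on $P_1,\dots,P_{i-1}$ but on no other key. Here $H$ ranges over lists of at most $k$ examples from layers $i,\dots,D$ whose points lie in the cells of the window. We call $Q(u,v,H)\chi_H(P)$ the *contribution* of the term $(u,v,H)$, and set
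$$\widetilde M^P(u,v)=\sum_HQ(u,v,H)\chi_H(P).$$

Let $T=2^{i-1}$ and $\eta=2(T-1)\theta$. The surrogate is *accurate at $P$* if the following two conditions hold.

**(a)** There is a matrix $A$ such that, entrywise,
$$0\le A\le M^P\qquad\text{and}\qquad e^{-\eta}A\le\widetilde M^P\le e^{\eta}A,$$
and every row of $M^P-A$ sums to at most $(T-1)\zeta$.

**(b)** For every state $u$ and every set $S$ of inputs,
$$\sum_v\ \sum_{H:\,S\subseteq\mathrm{dom}\,H}Q(u,v,H)\chi_H(P)\le e^\eta\pi^{|S|}.$$

Since $m\theta\le2^{-3n/40}$, all factors $e^\eta$ and $e^{2\eta}$ below are at most $2$. We will use one observation twice. If a collection of nonnegative weights satisfies (b) at $P$ with a factor of at most $2$, then taking $S=\emptyset$ shows that any term of weight greater than $2$ has $\chi_H(P)=0$. We can therefore *trim* the collection, setting all such weights to zero, without changing any contribution at $P$.

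**Lemma 8.** *Let $i\le D-2$. Given surrogates for the two halves of a window of level $i+1$, there is a surrogate for the window with the following property. For every $P_D$, the probability over uniform $P_1,\dots,P_{D-1}$ that both given surrogates are accurate and the new one is not is at most $2k\cdot2^{-4kn}$.*

*Proof.* Fix $P_1,\dots,P_{i-1}$, and let $T$ and $\eta$ be the parameters of level $i$. The construction in Steps 1–4 uses no other key. All statements about contributions refer to a $P$ at which both given surrogates $Q_1,Q_2$ are accurate.

*Step 1: multiply.* The two halves have disjoint cells, so $\chi_{H_1}\chi_{H_2}=\chi_{H_1\cup H_2}$ for their lists. Define
$$Q^*(u,v,H_1\cup H_2)=\sum_wQ_1(u,w,H_1)\,Q_2(w,v,H_2).$$
These lists have at most $2k$ examples, and the associated matrix is $\widetilde M_1^P\widetilde M_2^P$. It lies within a factor $e^{\pm2\eta}$ of $A^*=A_1A_2$. Moreover,
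$$M_1^PM_2^P-A^*=(M_1^P-A_1)M_2^P+A_1(M_2^P-A_2)$$
is nonnegative, with row sums at most $2(T-1)\zeta$. Condition (b) holds for $Q^*$ with factor $e^{2\eta}$: split $S$ between the halves, and apply (b) first to $Q_2$ for each $w$ and then to $Q_1$. Now trim $Q^*$.

*Step 2: group by layer $i$.* Write each list as $H^0\cup H^+$, where $H^0$ is its part in layer $i$. Because $P_{i-1}$ is fixed, each example in $H^0$ prescribes the value of one bit of the table of $P_i$. Call the function $P_i\mapsto\chi_{H^0}(P)$ the *type* of the list. There are at most $(2N+1)^{2k}\le2^{kn/8}$ types.

Group the terms by $u$, $v$ and type. For each $u$ there are at most $2^{kn/4}$ groups. Each group has total weight at most $2(2D2^n+1)^{2k}\le2^{3kn}$.

*Step 3: split each group into spread pieces.* While the remaining weight of a group exceeds $2^{-kn}$, do the following. Choose a list $C$, maximal under inclusion, such that the remaining terms with $C\subseteq H^+$ carry at least a $\sigma^{|C|}$ fraction of the remaining weight. The empty list has this property, so such a $C$ exists. Remove those terms, and call them a *piece* with *core* $C$.

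Draw a term of the piece with probability proportional to its weight, and let $R=H^+\setminus C$. By the maximality of $C$, this random list satisfies the hypothesis of Lemma 7.

A piece whose core has size $h$ multiplies the remaining weight by at most $1-\sigma^h$. So the number of such pieces in one group is at most
$$1+\sigma^{-h}\ln\big(2^{4kn}\big)\le N\sigma^{-h}.\tag{5}$$

*Step 4: discard large cores.* Discard the leftover terms, and all pieces whose core has more than $k$ examples. By (b), a piece with a core of size $h$ contributes at most $2\pi^h$. A leftover term contributes at most $2^{2k}$ times its weight. Since $\pi/\sigma\le2^{-0.45n}$, the discarded contribution in any row $u$ is at most
$$2^{kn/4}\Big(2^{2k-kn}+2N\sum_{h>k}(\pi/\sigma)^h\Big)\le2^{2k-3kn/4}+4N\,2^{-kn/5-0.45n}\le\zeta/2 .$$

Multiply each entry $A^*(u,v)$ by the fraction of the contribution to $(u,v)$ that was retained, leaving zero entries at zero. Call the result $A$. The retained contributions are within a factor $e^{\pm2\eta}$ of $A$. Each row of $A^*-A$ sums to at most $e^{2\eta}\zeta/2\le\zeta$, so each row of $M_1^PM_2^P-A$ sums to at most $(2T-1)\zeta$.

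*Step 5: replace each piece by its core.* Consider a retained piece with states $u,v$, type $\varphi$, core $C$ and total weight $W$. Its contribution is
$$W\,\varphi(P_i)\,\chi_C(P)\cdot\mathbb E_R\,\chi_R(P).\tag{6}$$
Replace it by the single term $(u,v,C)$ with weight $W\varphi(P_i)$, adding the weights of identical terms. The new weights depend only on $P_1,\dots,P_i$. The new lists have at most $k$ examples, all in layers above $i$.

By (5), the number of retained pieces over all rows is at most
$$2^{kn/8}\cdot2^{kn/4}\cdot2N\sigma^{-k}\le2^{kn}.$$
The pieces do not depend on $P_i,\dots,P_D$. So by Lemma 7, except with probability $2k\cdot2^{-4kn}$, the last factor in (6) lies in $[1-\theta,1+\theta]$ for all of them at once.

In that case the replacement changes the contribution of each piece by a factor within $e^{\pm2\theta}$. As $2\eta+2\theta=2(2T-1)\theta$, this proves (a) at level $i+1$. It also proves (b), because a set of inputs contained in the domain of a core is contained in the domain of every list in that piece. Trimming once more gives the required surrogate. □

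### A.5 Proof of Theorem 2

A window of level 1 contains one example. Set $Q(u,v,\{(z,y)\})$ to half the probability of the input $z$ if the example $(z,y)$ takes $u$ to $v$, and set all other weights to zero. Then $\widetilde M^P=M^P$, and this surrogate is accurate at every $P$.

Applying Lemma 8 a total of $m-1$ times gives a surrogate for the whole stream. For every $P_D$, it is inaccurate with probability at most $2km\,2^{-4kn}\le2^{-3kn}$. Define
$$\widetilde\alpha(P)=\sum_{(u,v)\in\mathcal R}\widetilde M^P(u,v).$$

Where the surrogate is accurate, (3), condition (a) and $\alpha(P)\le1$ give
$$|\widetilde\alpha(P)-\alpha(P)|\le(e^{2m\theta}-1)+2^Bm\zeta\le4\cdot2^{-3n/40}+2^{-n/5}.$$
At every $P$, the bound on the weights gives
$$\widetilde\alpha(P)\le2^{2B}\cdot2\cdot(2D2^n+1)^k\cdot2^k\le2^{2kn}.$$
Consequently, for every value of $P_D$,
$$|\mathbb E\,\widetilde\alpha(P)-\mathbb E\,\alpha(P)|\le4\cdot2^{-3n/40}+2^{-n/5}+2^{-kn}.\tag{7}$$

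We claim that $\mathbb E\,\widetilde\alpha(P)$ does not depend on $P_D$. Condition on $P_1,\dots,P_{D-2}$, which fixes the weights. Expand each $\chi_H$ as a sum over subsets of $H$, and average over $P_{D-1}$. By Lemma 6 with $i=D-1$, a subset that contains an example from layer $D$ contributes zero. The other subsets do not involve $P_D$. This proves the claim.

Finally, average over the partition into cells and return to independent points. The acceptance probabilities under two values of $P_D$ differ by at most twice the right side of (7), plus $2\cdot2^{-0.9n}$. This is less than $2^{-n/20}$. □

## B Proofs for Section 3

### B.1 Proof of Theorem 3

For part 1, multiply each query of Proposition 1 by the indicator of $\mathcal X_0$, and use tolerance $n^{-c}/(16DN)$. This recovers $P_D$, and hence $s_1$. Output the index $(0^n,s_1)$. The corresponding concept agrees with the target outside $\mathcal X_0$, so its error is at most $n^{-c}$.

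Part 2 follows from part 1 and the SQ simulation stated in Section 1.3.

For part 3, run the learner and then test its hypothesis on a uniform $x\notin\mathcal X_0$. We change this experiment three times, and show that each change affects the probability of a correct prediction negligibly.

First, replace $g_{s_0}$ by a random function. The whole experiment can be carried out in polynomial time with oracle access to this function, so the effect is negligible. The keys $P_1,\dots,P_{D-1}$ are now uniform, and independent of each other and of $s_1$.

Second, replace $P_D$ by the zero key, while still labeling points outside $\mathcal X_0$ by $g_{s_1}$. To bound the effect, fix $s_1$ and build an algorithm for the problem of Section 2. At each position it draws a uniform $x\in\{0,1\}^{2n}$ from its tape. If $x\notin\mathcal X_0$, it gives the learner $(x,g_{s_1}(x))$. Otherwise it overwrites $\ell(x)$ and $a(x)$ with the input of its own current example, and passes on the result with that example's label. It uses the same portion of the tape in every pass. At the end it accepts if the hypothesis agrees with $g_{s_1}$ at the test point.

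This algorithm uses $r$ passes and $b$ bits, with $rb\le n^c\le N/2000$, and it reads polynomially many examples. For the two values of $P_D$, it reproduces the experiments before and after the change. By Theorem 2, the effect is at most $2^{-n/20}$.

Third, replace $g_{s_1}$ by a random function. The seed $s_1$ is now used only through evaluations of $g_{s_1}$, so the effect is again negligible.

In the final experiment, the test point has occurred in the stream with negligible probability, and otherwise its label is an independent uniform bit. So the original learner errs on a uniform point outside $\mathcal X_0$ with probability at least $1/2-n^{-\omega(1)}$. Its expected error is therefore at least
$$(1-n^{-c})\big(1/2-n^{-\omega(1)}\big)\ge1/2-n^{-c}. \qquad\square$$

### B.2 Proof of Corollary 4

Choose $k=\lceil2^{n^{\beta/2}}/n\rceil$, so that $n=\mathrm{polylog}(N)$. The SQ algorithm above runs in time $\mathrm{poly}(N)$, and the SQ simulation uses $\mathcal O(n\log N)$ bits. For the lower bound, repeat the three changes of Section B.1 for a one-pass learner with at most $N/2000$ bits. Each experiment takes time $\mathrm{poly}(N)$, which for large $n$ is less than both $2^{n^\beta}$ and $2^{\lfloor n/20\rfloor}$. So the expected error is $1/2-o(1)$. □

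## C Proof of Theorem 5

Let the SQ algorithm make $q$ queries of tolerance $\tau\le1$, where we may take $q$ to be a power of two. Put $\gamma=n^{-c}$. Choose powers of two $\Delta\in(\tau/4,\tau/2]$ and $J\in[32q/\gamma,64q/\gamma)$, and let $\xi=\Delta/J$.

To *estimate* a query, truncate its values to multiples of $\xi/2$ and average them over a batch of examples. By Hoeffding's inequality, a batch of polynomial size gives error less than $\xi$ except with probability $1/J$. To answer the $t$-th query, round its estimate down to the grid $o_t+\Delta\mathbb Z$. The offsets $o_t$ are independent and uniform in $\{0,\xi,\dots,(J-1)\xi\}$.

Let $\omega$ be a portion of the tape that holds the coins of the SQ algorithm, the offsets, and the sampler's coins for $q$ batches. Define $\mathrm{Tr}_t(\kappa,\omega)$ to be the first $t$ answers when the batches are generated from $p_\kappa$ using $\omega$. The map
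$$(\kappa,\omega,t)\longmapsto(\mathrm{Tr}_t(\kappa,\omega),\,\omega,\,t),\qquad t\in[q],$$
is computable in polynomial time. By assumption, it has a polynomial-time inverter that fails with probability at most $\gamma/(2q)$ on the image of a uniform input. Hence, for uniform $\kappa$ and $\omega$, the failure probabilities for $t=1,\dots,q$ sum to at most $\gamma/2$.

**The learner.** The learner works in $q$ phases. It enters phase $t$ with an index $\kappa_{t-1}$, starting from $\kappa_0=0^n$. For each example of the phase, it recomputes $\mathrm{Tr}_{t-1}(\kappa_{t-1},\omega)$ and the $t$-th query, and adds the truncated value of the query to a running sum. At the end of the batch, it rounds the estimate and appends this answer to the recomputed ones. It then runs the inverter on the result to obtain $\kappa_t$. After the last phase, it outputs what the SQ algorithm would output on the answers $\mathrm{Tr}_q(\kappa_q,\omega)$.

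Between examples the learner stores one index and one sum, which take $n+\mathcal O(\log n)$ bits. Every update takes polynomial time.

**Correctness.** Let $\kappa$ be the target, and consider the queries asked in the course of computing $\mathrm{Tr}_q(\kappa,\omega)$. Given $\kappa$, the $t$-th query is independent of $o_t$, of the $t$-th simulated batch, and of the $t$-th real batch. Its true mean lies within $\xi$ of the grid with probability at most $3/J$. So, except with probability $5/J$, its real and simulated estimates round to the same answer. This answer is within $\Delta+\xi\le\tau$ of the true mean.

With probability at least $1-5q/J-\gamma/2\ge1-\gamma$, this holds for every $t$, and the inverter succeeds on every $(\mathrm{Tr}_t(\kappa,\omega),\omega,t)$. On this event, induction on $t$ gives $\mathrm{Tr}_t(\kappa_t,\omega)=\mathrm{Tr}_t(\kappa,\omega)$.

Now compare the learner with the SQ algorithm run against a valid oracle, namely the one that gives the simulated answers but replaces any invalid answer by the true mean. That run achieves error $\varepsilon$ with probability at least $1-\delta$. On the event above, the learner has the same output. □
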